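# Subspace-Optimal Representations from Safeguarded EM on Many Randomly Oriented Subspaces, at Any Cluster Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noiseless cost function of data-dependent sparse subspace clustering (DD-SSC), minimized by EM with a simple step safeguard. The data are $n$ points on $m$ randomly oriented $d$-dimensional subspaces of $\mathbb{R}^D$. We prove that the iteration finds a subspace-optimal representation of every point that has a well-spread neighborhood at some scale, however small, provided $d$ is small enough and $m$ large enough. For random spherical clusters of at least $C(d+\log n)$ points, with any relative radii in $(0,1]$, it suffices that $d(d+\log n)\le cD$ and $m\ge CdD\log n$. When the radii are well below $D^{-1/2}$, $\ell_1$ minimization fails on most of these points under every column weighting common to all points. From a sufficiently diffuse start, the guarantee for EM is unchanged by invertible feature transformations and rescalings of the points.

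## 1 INTRODUCTION

Sparse subspace clustering writes each data point as a combination of the others. A representation is *subspace optimal* if it uses only points from the same subspace. For $\ell_1$-SSC, this is guaranteed when the coherence between subspaces is smaller than an inradius that measures how well the points fill their own subspace (Soltanolkotabi and Candès, 2012; Elhamifar and Vidal, 2013). The inradius tends to zero as the points cluster together, or as an affine subspace is translated away from the origin.

Xin et al. (2017) proposed DD-SSC to remove this sensitivity. It uses the cost function of sparse Bayesian learning (Tipping, 2001; Wipf and Rao, 2004), whose invariances and behavior on clustered dictionaries were studied by Wipf (2011) and Wu and Wipf (2012). Their Theorem 1 shows that every identifiable arrangement admits *some* tightly clustered data on which a reweighted $\ell_1$ iteration succeeds. Its proof ties a smoothing parameter $\alpha$ to the cluster radius and takes a weight exponent $q$ sufficiently large, whereas the Bayesian cost corresponds to $q=1/2$. It does not say whether minimizing the untuned cost works on typical high-dimensional data.

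We prove that it does when the subspaces are numerous and randomly oriented, and more generally under deterministic conditions. The inradius is replaced by a *local spread* that does not depend on the size of the cluster. The algorithm also inherits the invariances of the cost, because its initial phase is a damped form of the iteration of Tyler (1987), which undoes a change of coordinates.

Earlier analyses of this cost concern its minimizers (Wipf and Rao, 2004; Wipf, 2011), multiple measurement vectors (Khanna and Murthy, 2022), convergence of the hyperparameter updates (Yu et al., 2024), or large-system behavior (Xiao and Slock, 2026). To our knowledge, none gives a high-dimensional guarantee of subspace optimality.

Our results have three main restrictions. The data are noiseless. Unlike Xin et al., we do not allow arbitrary arrangements. Finally, strongly anisotropic clusters have a large local spread and need not be covered. The results are about self-expressive representations, and we do not claim that the same data are difficult for other clustering methods.

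## 2 THE ITERATION AND ITS GUARANTEE

Throughout, $c$ and $C$ are positive absolute constants, and $f\lesssim g$ means $f\le Cg$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $P_S$ for the orthogonal projector onto $S$, and $X_T$ for the columns of $X$ indexed by $T$.

### 2.1 Safeguarded EM

Let $y$ be a data point, and let the columns $x_j$ of $X$ be the remaining points. With $\alpha=0$, the DD-SSC cost is

$$\mathcal L(\gamma)=y^\top\Sigma^{-1}y+\log\det\Sigma,\qquad \Sigma=\sum_j\gamma_jx_jx_j^\top. \tag{1}$$

For $\gamma>0$, define

$$\lambda=\Sigma^{-1}y,\quad h_j=x_j^\top\lambda,\quad w_j=x_j^\top\Sigma^{-1}x_j,\quad z_j=\gamma_jh_j,\quad p_j=\gamma_jh_j^2,\quad \ell_j=\gamma_jw_j .$$

The vector $z$ satisfies $Xz=y$ and is the current representation. We iterate

$$\gamma_j^+=\gamma_j\bigl[1+\eta\,(p_j-\ell_j)\bigr], \tag{2}$$

where $\eta$ is the largest number in $(0,1]$ for which every bracket lies in $[1/2,2]$. With $\eta=1$ this is the noiseless EM update of Wipf and Rao (2004). The step is shortened only if some variance would more than double or halve.

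### 2.2 Main Result

We say that a point $y$ of a subspace $S$ has *local spread at most $b$*, where $b\ge\dim S$, if there are a radius $\varrho>0$ and a nonempty set $I'$ of other data points in $S$ such that

$$|x_j-y|\le\varrho\quad(j\in I'),\qquad \frac1{|I'|}\sum_{j\in I'}(u^\top x_j)^2\ge\frac{\varrho^2}{b}|u|^2\quad(u\in S). \tag{3}$$

No lower bound is placed on $\varrho$.

Let $G_1,\dots,G_m$ be fixed $d\times n_0$ matrices with unit columns. Let $U_1,\dots,U_m$ be independent $D\times d$ matrices with i.i.d. $\mathcal N(0,1/D)$ entries. The points of the $l$-th subspace are the columns of $U_lG_l$, so $n=mn_0$. We call the configurations *$\kappa$-independent* if any set of at most $\kappa$ columns of any $G_l$ has Gram matrix within $1/2$ of the identity in operator norm. All configurations are $1$-independent, even those with repeated points.

**Theorem 1** *Suppose that the configurations are $\kappa$-independent, that $b\ge\max(d,\kappa)$, and that*

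$$b\,(b+\kappa\log n)\le c\,\kappa D,\qquad m\ge C\,(b/\kappa)\,D\log n. \tag{4}$$

*With probability at least $1-1/n$, the following hold for every point $y$ whose column of $G_l$ has local spread at most $b$ in $\mathbb R^d$. Here $J$ indexes the points of the other subspaces.*

1. *If (2) is started from $\gamma=\mathbf 1$, then $|z_J^{(t)}|^2\le Cn^2\exp(-c\sqrt{t/n})$ for all $t$.*
2. *Apply any invertible matrix to the data, multiply each point by any nonzero scalar, and fix any $\hat\gamma>0$. If (2) is started from $\Lambda\hat\gamma$ with $\Lambda$ sufficiently large, depending on the transformed data and $\hat\gamma$, then $z_J^{(t)}\to0$.*

Each $z^{(t)}$ is a weighted minimum-norm solution, and hence a convex combination of basic solutions (Ben-Tal and Teboulle, 1990). The sequence is therefore bounded, and Theorem 1 shows that all of its accumulation points are subspace optimal.

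### 2.3 Uniform and Clustered Data

**Corollary 1** *In each of the following cases, both conclusions of Theorem 1 hold for all $n$ points with probability at least $1-2/n$.*

1. *(Uniform data.) The columns of the $G_l$ are i.i.d. uniform unit vectors, $n_0=\rho d$ for a fixed $\rho\ge C$, and $C_\rho\log n\le d\le c_\rho D/\log n$ and $m\ge C_\rho D\log n$.*
2. *(Clustered data.) Write $U_l=[\mu_l,V_l]$, where $\mu_l$ is the first column. The points are*
$$x=\mu_l+s_lV_l\,g, \tag{5}$$
*with i.i.d. uniform unit vectors $g\in\mathbb R^{d-1}$ and any fixed radii $s_l\in(0,1]$. Moreover $d\ge3$, $n_0\ge C(d+\log n)$, $d(d+\log n)\le cD$ and $m\ge CdD\log n$.*

**Proof:** In the second case, the vectors $(1,\sqrt{d-1}\,g)$ are isotropic and sub-Gaussian. With probability at least $1-1/n$, their empirical second moment is at least $I/2$ in every subspace, even after any one point is removed (Vershynin, 2012, Theorem 5.39). The second moment of the vectors $(1,s_lg)$ is then at least $s_l^2I/(2d)$. Thus (3) holds with $\varrho=2s_l$ and $b=8d$, and we take $\kappa=1$. Part 1 of Theorem 1 is applied to the points divided by $(1+s_l^2)^{1/2}$, which does not change $b$.

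In the first case, the same argument gives $b=8d$ with $\varrho=2$. The configurations are $\kappa$-independent with $\kappa=\lfloor c_\rho d\rfloor$ (Vershynin, 2012, Theorem 5.65). ■

For uniform data, $d\lesssim D/\log n$ is the order that Soltanolkotabi and Candès (2012) obtain for $\ell_1$-SSC at fixed $\rho$. Model (5) is a random version of the clustered configurations of Xin et al. After rescaling, it also describes affine subspaces translated arbitrarily far from the origin.

## 3 COMPARISONS WITH WEIGHTED $\ell_1$-SSC

Give each data point a weight $v_j>0$, used for all targets $y$, and consider

$$\min_z\ \sum_jv_j|z_j|\quad\text{s.t. } y=Xz. \tag{6}$$

Running $\ell_1$-SSC after any invertible feature transformation and any normalization of the points amounts to one choice of these weights. On tight clusters no choice works, even one made with knowledge of the labels.

**Theorem 2** *In the clustered case of Corollary 1, let $\epsilon\in(0,1)$, $m\ge CD/\epsilon^2$ and $s=\max_ls_l\le\epsilon/(8\sqrt D)$. With probability at least $1-1/n$, the following holds for all weights simultaneously. Outside a set of $\lceil\epsilon m\rceil$ subspaces, no point has a subspace-optimal minimizer of (6). The same is true if the affine constraint $\mathbf 1^\top z=1$ is added.*

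**Proof:** With the stated probability, $\|V_l\|\le2$ for all $l$, and the fraction of the centers $\mu_l$ in any slab is within $\epsilon/2$ of its probability. The latter is the Vapnik–Chervonenkis inequality, since slabs have VC dimension $O(D)$.

Let $W_l$ be the smallest weight in subspace $l$, and set aside the $\lceil\epsilon m\rceil$ subspaces with the smallest $W_l$. Suppose that a point $y$ of some other subspace $k$ has a subspace-optimal minimizer $z$. Since $U_k$ has full column rank, $\sum_jz_j=1$. Distinct points of a sphere are in convex position, so $z$ has entries $z_j>0$ and $z_i<0$.

Linear programming duality gives $u$ and $u_0$ with $|u^\top x_r+u_0|\le v_r$ for every column $r$, and $u^\top x_r+u_0=v_r\operatorname{sign}z_r$ on the support of $z$. Without the affine constraint, $u_0=0$. Hence

$$2W_k\le u^\top(x_j-x_i)\le4s|u|,$$

and in particular $u\neq0$. For each subspace $l$ that was set aside, the constraint at its cheapest point gives

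$$|u^\top\mu_l+u_0|\le W_k+2s|u|\le4s|u|.$$

Thus an $\epsilon$ fraction of the centers lies in a slab of width $8s$. This slab has probability at most $8s\sqrt{D/2\pi}<\epsilon/2$, which is a contradiction. ■

## 4 TECHNICAL DETAILS REGARDING THEOREM 1

### 4.1 A Deterministic Version

Let $X$ have $N$ columns, and put $\omega=N/D$. Let $y\neq0$ lie in a subspace $S$, with $|y|\le2$ and local spread at most $b$. Let $I$ index the columns in $S$, and let $J$ index the rest. We use the following conditions.

- **(A1)** $\bigl||x_j|^2-1\bigr|\le\delta$ for all $j$, and $\|XX^\top-\omega I\|\le\delta\omega$. For every index set $T$, $\|X_T\|^2\le\omega\bigl(\delta+16(|T|/N)^{2/3}\bigr)$.
- **(A2)** $\frac1N\sum_j(x_j^\top Qx_j-\operatorname{tr}Q/D)^2\le\delta^2\|Q\|_F^2/D$ for every symmetric $Q$.
- **(A3)** For $T\subset J$ with $|T|\le\kappa$, the singular values of $X_T$ lie in $[1/2,2]$, and $\|P_SX_T\|\le\delta$.
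- **(A4)** $\omega\ge\delta^{-2}$, $|I|\le\delta\omega$, $1\le\kappa\le D/4$ and $b\le\delta^2D$.

Condition (A2) is an expansion condition of the kind used for Tyler's estimator by Franks and Moitra (2020).

Write $\theta_j=1/\gamma_j$. We call a state *balanced* if there is $a_0\le\omega$ with $|\theta_j-a_0|\le C_0\delta a_0$ for all $j$. The absolute constant $C_0$ is fixed in Lemma 2.

**Proposition 1** *Assume (A1)–(A4), $\delta\le c$ and $\delta^2b\le c\kappa$. From any balanced state, (2) satisfies*

$$|z_J^{(t)}|^2\le C\,(N^2/a_0)\exp(-c\sqrt{t/N}).$$

We first collect some identities. Put $E=y^\top\lambda=\sum_jp_j$. We have $\ell_j\le1$ and $\sum_j\ell_j=D$, and Cauchy–Schwarz gives $p_j\le E\ell_j$. With $\chi_j=\gamma_j/\gamma_j^+\in[1/2,2]$, the update (2) yields

$$\theta_j^+-\theta_j=\eta\chi_j(w_j-h_j^2)\ \ge\ \eta(w_j-h_j^2),\qquad \gamma_j^+-\gamma_j=\eta(z_j^2-\gamma_j^2w_j). \tag{7}$$

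Let the columns of $K$ be a basis of $\ker X$, and let $\Theta=\operatorname{diag}(\theta)$. The standard formulas for a Gaussian vector conditioned on $Xz=y$ give

$$\log\det\Sigma=\sum_j\log\gamma_j+\log\det(K^\top\Theta K)+\text{const},\qquad \bigl[K(K^\top\Theta K)^{-1}K^\top\bigr]_{jj}=\gamma_j(1-\ell_j). \tag{8}$$

At any other $\gamma'$, the first term of (1) is at most $\sum_jz_j^2/\gamma_j'$. Also, $\log\det(K^\top\Theta K)$ is concave in $\theta$. Up to a constant, $\mathcal L(\gamma')$ is therefore at most

$$\sum_j\bigl[\gamma_j(1-\ell_j+p_j)/\gamma_j'+\log\gamma_j'\bigr],$$

with equality at $\gamma'=\gamma$. The update (2) moves each coordinate toward the minimizer of its term, so $\mathcal L$ never increases.

Given $a_0>0$, we track

$$M_t=\sum_{s<t}\eta_s\Sigma_s^{-1},\qquad a_t=a_0+\frac{\operatorname{tr}M_t}{D},\qquad \nu_t=\frac{\omega}{a_t},\qquad B_t=\sum_{s<t}\eta_s|\lambda_s|^2 .$$

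Here $a_t$ will be the typical precision of a point in $J$, and these points will together contribute about $\nu_tI$ to $\Sigma_t$. We call a step *regular* if $\Sigma^{-1}\preceq(2/\nu)I$ and $\operatorname{tr}\Sigma^{-1}/D\ge1/(4\nu)$. At a regular step, $w_j\le3/\nu$ and

$$\eta/(4\nu)\le a^+-a\le2\eta/\nu. \tag{9}$$

If all steps $s<t$ are regular, it follows that

$$\sum_{s<t}\eta_s/\nu_s\le4a_t,\qquad \|M_t\|\le8a_t,\qquad \theta_j^{(t)}\le\theta_j^{(0)}+24a_t. \tag{10}$$

From now on $\tau=1/80$, conditions (A1)–(A4) hold, and $\delta$ is below a sufficiently small absolute constant.

### 4.2 The Background Stays Isotropic

**Lemma 1** *Suppose that $|\theta_j^{(0)}-a_0|\le\varepsilon a_0$ for all $j$, and that all steps $s<t$ are regular. Let $R$ omit at most $2\delta^2N$ indices, and suppose that $\theta_j^{(t)}\ge\tau a_t$ for $j\in R$. Then*

$$\Bigl\|\sum_{j\in R}\gamma_j^{(t)}x_jx_j^\top-\nu_tI\Bigr\|\lesssim\sigma\nu_t,\qquad\text{where }\sigma=\varepsilon+\delta+\sqrt{B_t/(Da_t)}.$$

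**Proof:** Write $\theta_j^{(t)}=\theta_j^{(0)}+x_j^\top M_tx_j+\xi_j$. We have $|\chi_j-1|\le2(p_j+\ell_j)$ and $w_jp_j=\ell_jh_j^2$, so (7) gives

$$|\theta_j^+-\theta_j-\eta w_j|\le4\eta h_j^2+2\eta w_j\ell_j .$$

Moreover, $\sum_jh_j^2\le2\omega|\lambda|^2$ and $\sum_jw_j\ell_j\le3D/\nu$. Summing over the steps gives

$$\frac1N\sum_j|\xi_j|\lesssim\frac{B_t}{D}+\frac{a_t}{\omega}\lesssim\sigma^2a_t.$$

Now apply (A2) to $M_t$, and use (10) and $\min(1,x^2)\le|x|$. This gives

$$\frac1N\sum_j\min\bigl\{1,(\theta_j^{(t)}/a_t-1)^2\bigr\}\lesssim\sigma^2 .$$

Put $e_j=a_t\gamma_j^{(t)}-1$ for $j\in R$, and $e_j=-1$ otherwise. On $R$ we have $|e_j|\le\tau^{-1}\min\{1,|\theta_j^{(t)}/a_t-1|\}$. The root mean square $\bar e$ of the $e_j$ therefore satisfies $\bar e\lesssim\sigma$. By (A1) and Chebyshev's inequality,

$$\Bigl\|\sum_je_jx_jx_j^\top\Bigr\|\le\int_0^{1/\tau}\|X_{\{|e_j|>u\}}\|^2du\le\frac{\omega\delta}{\tau}+16\omega\int_0^\infty\min\{1,(\bar e/u)^{4/3}\}\,du\lesssim\omega\sigma .$$

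The matrix in the statement equals $a_t^{-1}\bigl(XX^\top-\omega I+\sum_je_jx_jx_j^\top\bigr)$, and the claim follows. ■

### 4.3 A Diffuse Start Forgets the Coordinates

**Lemma 2** *There is an absolute constant $C_0$ such that, for every $\hat\gamma>0$ and all sufficiently large $\Lambda$, the iteration started from $\Lambda\hat\gamma$ reaches a balanced state.*

**Proof:** We first study (2) with $y=0$, so that $\gamma_j^+=\gamma_j(1-\eta\ell_j)$. By (8), when $\eta=1$ this is Tyler's iteration for the rows of $K$. We use the associated potential (see Hardt and Moitra, 2013),

$$F=\log\det\Sigma-\frac DN\sum_j\log\gamma_j=\log\det(K^\top\Theta K)-\frac{N-D}{N}\sum_j\log\theta_j+\text{const}.$$

It is invariant under scaling of $\gamma$, and its gradient in $\log\gamma$ is $(\ell_j-D/N)_j$. The arithmetic–geometric mean inequality for determinants, together with (8), gives

$$F^+-F\le(N-D)\log\Bigl(\frac1{N-D}\sum_j\frac{1-\ell_j}{1-\eta\ell_j}\Bigr)+\frac{N-D}N\sum_j\log(1-\eta\ell_j).$$

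Both summands are concave in $\ell_j$, the second strictly so. The right side vanishes when all $\ell_j=D/N$. By Jensen's inequality, $F$ strictly decreases except at its critical points.

Next we show that $F$ is strictly convex in $\log\gamma$, modulo scaling. Its Hessian is the Laplacian of the graph with edge weights $\gamma_i\gamma_j(x_i^\top\Sigma^{-1}x_j)^2$. Suppose this graph is disconnected. Then the columns lie in the union of two complementary subspaces $V_1$ and $V_2$, with $1\le r=\dim V_1\le D/2$. By (A1), the fraction in $V_1$ is at most $(1+3\delta)r/D$.

Let $Q$ be the projector onto $V_2^\perp$. The numbers $x_j^\top Qx_j$ vanish on $V_2$ and have mean at least $(1-\delta)r/D$. Their root mean square is therefore at least $0.9\sqrt{r/D}$. But (A2) bounds it by $r/D+\delta\sqrt{r/D}\le0.8\sqrt{r/D}$. Hence the graph is connected.

To locate the minimizer, start from $\theta=\mathbf 1$ and $a_0=1$. Suppose that all steps before $t$ are regular and that $\theta_j^{(t)}\ge a_t/2$ for all $j$. Lemma 1, with $R$ the set of all indices, gives $\|\Sigma_t-\nu_tI\|\lesssim\delta\nu_t$. Thus step $t$ is regular, $\ell_j\le6/\omega$, and

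$$\theta_j^+-\theta_j=(1+O(\delta))(a^+-a).$$

By induction, $\theta_j^{(t)}=(1+O(\delta))a_t$ for all $j$ and $t$.

Modulo scaling, this trajectory has an accumulation point. The potential cannot strictly decrease there, so that point is the unique minimizer of $F$. Its precisions agree up to a factor $1+O(\delta)$. A strictly convex function with a minimizer has compact sublevel sets, so the same descent argument shows that every trajectory with $y=0$ converges to it, modulo scaling.

Choose a time $t_0$ at which the precisions of the trajectory from $\hat\gamma$ agree up to a factor $1+C_0\delta/2$, where $C_0$ is a large enough absolute constant. For the actual target, $\gamma/\Lambda$ follows (2) with target $y/\sqrt\Lambda$. As $\Lambda\to\infty$, its value at time $t_0$ converges to that of the trajectory with $y=0$. The precisions themselves are of order $1/\Lambda$, so the state is balanced for large $\Lambda$. ■

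### 4.4 Nearby Points Absorb the Target

The next lemma is the only place where (3) is used.

**Lemma 3** *Start from a balanced state. Suppose that every step $s\le t$ is regular, has $|\lambda|\le2|P_S\lambda|$, and has $\ell_j\ge1/(261\omega)$ for all $j\in J$. Then $B_{t+1}\lesssim b\,a_{t+1}$.*

**Proof:** We begin with two facts about $E$. First, once $E\ge1$, it stays so. Indeed, $\ell_j\ge p_j/E$ implies

$$\lambda^\top\Sigma^+\lambda=E+\eta\sum_jp_j(p_j-\ell_j)\le E+(1-1/E)E^2=E^2 ,$$

and so $E^+\ge(\lambda^\top y)^2/(\lambda^\top\Sigma^+\lambda)\ge1$.

Second, suppose that $E<1$. Since $E$ is convex in $\gamma$ and $p_j\le E\ell_j$,

$$E^+-E\ge\eta\sum_jp_j(\ell_j-p_j)\ge\eta(1-E)\sum_jp_j\ell_j .$$

The sum over $I$ is at least $(\sum_Ip_j)^2/(|I|E)$, and the sum over $J$ is at least $\sum_Jp_j/(261\omega)$. One of $\sum_Ip_j$ and $\sum_Jp_j$ is at least $E/2$, and $|I|\le\omega$. Hence $E^+-E\ge c\,\eta E(1-E)/\omega$. The steps with $E<1$ form an initial segment. Telescoping over all but the last of them gives

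$$\sum_{s\le t:\,E_s<1}\eta_sE_s(1-E_s)\lesssim\omega. \tag{11}$$

Now fix $j\in I'$. The quantity $\beta_j=w_j-h_j^2/E$ is the squared distance from $x_j$ to the line through $y$, in the metric $\Sigma^{-1}$. By (3), $0\le\beta_j\le2\varrho^2/\nu$. We can write

$$w_j-h_j^2=\beta_j-h_j^2(1-1/E).$$

We also have $h_j^2/E\le w_j\le2E+4\varrho^2/\nu$. Therefore (7) gives

$$\theta_j^+-\theta_j\le\frac{12\eta\varrho^2}{\nu}+\begin{cases}4\eta E(1-E),&E<1,\\ 0,&1\le E<2,\\ -\eta h_j^2/4,&E\ge2.\end{cases}$$

Let $H$ be the average of $h_j^2$ over $I'$. Sum the last inequality over the steps and average over $I'$. The precisions start below $2\omega$ and remain positive, so (10) and (11) give

$$\sum_{s\le t:\,E_s\ge2}\eta_sH_s\lesssim\omega+\varrho^2a_{t+1}=(\nu_{t+1}+\varrho^2)\,a_{t+1}. \tag{12}$$

It remains to compare $|\lambda|^2$ with $H$. By (3), $\varrho^2|P_S\lambda|^2\le bH$, so $\varrho^2|\lambda|^2\le4bH$. Also,

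$$E=\lambda^\top y\le\sqrt H+\varrho|P_S\lambda|\le2\sqrt{bH}.$$

Regularity gives $\nu|\lambda|^2\le2E$. When $E\ge2$, this is at most $E^2\le4bH$. Since $\nu_s\ge\nu_{t+1}$, every step with $E_s\ge2$ satisfies

$$(\nu_{t+1}+\varrho^2)|\lambda_s|^2\le8bH_s.$$

By (12), these steps contribute $O(ba_{t+1})$ to $B_{t+1}$. The other steps have $|\lambda|^2\le4/\nu$ and contribute at most $16a_{t+1}$. ■

### 4.5 Points of Other Subspaces Are Suppressed

**Proof of Proposition 1:** Let $T_t=\{j\in J:\theta_j^{(t)}<\tau a_t\}$. We prove by induction that

$$|T_t|<\kappa,\qquad \Bigl\|\sum_{j\in J\setminus T_t}\gamma_j^{(t)}x_jx_j^\top-\nu_tI\Bigr\|\le C_1\delta\nu_t, \tag{13}$$

where $C_1$ is an absolute constant chosen below, and $\delta$ is small compared with $1/C_1$. By (A4), $\kappa+|I|\le2\delta^2N$. Since $T_0$ is empty, Lemma 1 gives (13) at time zero. Assume that (13) holds through time $t$, and consider any step $s\le t$.

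*The metric.* We have $\nu I/2\preceq\Sigma\preceq2\nu I+W$, where $W\succeq0$ has range in $V=S+\operatorname{span}X_T$. Hence

$$P_{V^\perp}/(2\nu)\preceq\Sigma^{-1}\preceq(2/\nu)I.$$

Since $\dim V\le b+\kappa\le D/2$, the step is regular.

For $j\in J$, condition (A3) applied to $T\cup\{j\}$ shows that the squared distance from $x_j$ to $S+\operatorname{span}X_{T\setminus\{j\}}$ is at least $1/4-\delta^2\ge1/5$. Apply the preceding upper bound to $\Sigma-\gamma_jx_jx_j^\top$, and restore the $j$-th term by the Sherman–Morrison formula. This gives

$$w_j\ge\frac1{\gamma_j+10\nu}\qquad(j\in J). \tag{14}$$

By (10), $\theta_j\le26a$. Therefore $\ell_j\ge1/(1+10\nu\theta_j)\ge1/(261\omega)$.

*The direction of $\lambda$.* The vector $r=X_Jz_J=y-X_Iz_I$ lies in $S$. By (13),

$$r=\nu\lambda+e+f,\qquad |e|\le C_1\delta\nu|\lambda|,\qquad f=X_Tz_T .$$

Take the inner product with $f$. We have $f^\top\lambda=\sum_Tp_j\ge0$, while (A3) gives $f^\top r\le\delta|z_T||r|\le2\delta|f||r|$. It follows that $|f|\le2\delta|r|+|e|$, and hence that $|r|\le3\nu|\lambda|$. Thus both $|f|$ and $|\nu\lambda-r|$ are $O(C_1\delta\nu|\lambda|)$. Since $r\in S$, for every $U\subset J$ with $|U|\le\kappa$ we obtain

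$$|\lambda|\le2|P_S\lambda|,\qquad |X_U^\top\lambda|\lesssim C_1\delta|\lambda|,\qquad |z_T|\lesssim C_1\delta\nu|\lambda|. \tag{15}$$

The hypotheses of Lemma 3 now hold. Hence $B_{t+1}\lesssim ba_{t+1}$, with a constant that does not depend on $C_1$.

*A potential for each point of $J$.* Define

$$\psi_j=2\tau a-\theta_j+\gamma_j/\nu^2 .$$

Initially $\psi_j\le(2\tau-1/2+2/\omega^2)a_0\le0$. By (9), $(\nu/\nu^+)^2\le1+5\eta/\omega$. Put $\zeta=\gamma_j/\nu$. Combining (7), (9), (14) and $\gamma_j^+\le2\gamma_j$ gives

$$\psi_j^+-\psi_j\le\eta\Bigl(h_j^2+\frac{z_j^2}{\nu^2}\Bigr)+\frac\eta\nu\Bigl[4\tau+\frac{10\zeta}{\omega}-\frac{1+\zeta^2}{\zeta+10}\Bigr].$$

The last fraction is at least $(1+\zeta)/20$. Since $\tau=1/80$ and $\omega\ge200$, the bracket is nonpositive.

For $j\notin T$ we have $\gamma_j\le\nu/(\tau\omega)\le\nu$, so $z_j^2/\nu^2\le h_j^2$. Summing over the steps and using (15), every $U\subset J$ with $|U|\le\kappa$ satisfies

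$$\sum_{j\in U}\psi_j^{(t+1)}\le CC_1^2\delta^2B_{t+1}<\tau\kappa\,a_{t+1}. \tag{16}$$

The last inequality uses $\delta^2b\le c\kappa$.

Each $j\in T_{t+1}$ has $\psi_j^{(t+1)}\ge\tau a_{t+1}$, so (16) forces $|T_{t+1}|<\kappa$. Now apply Lemma 1 with $R=J\setminus T_{t+1}$ and $\varepsilon=C_0\delta$. Since $b\le\delta^2D$, it gives the second part of (13) with a constant independent of $C_1$. We take $C_1\ge1$ to be at least this constant, which closes the induction.

*Convergence.* Applying (16) to a single $j\in J$ gives $\gamma_j/\nu^2\le\psi_j+\theta_j\lesssim\kappa a$. Hence $\gamma_j\lesssim\kappa\omega\nu\le N\nu$.

Put $\phi_t=\log(a_t/a_0)$. The cost $\mathcal L$ does not increase, and we have $E_0\le8$, $\Sigma_0\preceq2\nu_0I$ and $\Sigma_t\succeq\nu_tI/2$. Therefore $E_t\lesssim D(1+\phi_t)$.

The safeguard has $\eta_t\ge1/(2+E_t)$, so (9) gives $\phi_{t+1}-\phi_t\ge c/(N(1+\phi_t))$. It follows that $1+\phi_t\ge c\sqrt{t/N}$. Finally,

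$$|z_J|^2\le E\max_{j\in J}\gamma_j\lesssim ND\,\nu_0(1+\phi_t)e^{-\phi_t}=\frac{N^2}{a_0}(1+\phi_t)e^{-\phi_t},$$

which proves the claim. ■

### 4.6 Randomly Oriented Subspaces

**Proof of Theorem 1:** Set $\delta^2=c_1\kappa/b$ for a small absolute constant $c_1$. With suitable constants in (4), both $(b+\kappa\log n)/D$ and $D\log n/m$ are as small a multiple of $\delta^2$ as we wish. In particular (A4) holds, even with $16b$ in place of $b$. We verify (A1) and (A2) for all $n$ points, with enough slack to remove any one of them. Each event below fails with probability at most $1/(10n)$.

By standard Gaussian bounds, all $\bigl||x_j|^2-1\bigr|\le\delta$, and every $U_l$ has singular values in $[1/2,2]$. A local spread of at most $b$ in $\mathbb R^d$ thus becomes at most $16b$ in $\mathbb R^D$.

For the rest of (A1), fix a unit vector $u$ and $L\ge0$, and put

$$f_L(u)=\Bigl(\frac1n\sum_j\bigl(\sqrt D\,|u^\top x_j|-L\bigr)_+^2\Bigr)^{1/2}.$$

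Since $\|G_l\|^2\le n_0$, this is an $m^{-1/2}$-Lipschitz function of the standard Gaussian vector $(\sqrt D\,U_l^\top u)_l$. Moreover $\mathbb E f_0^2=1$ and $\mathbb E f_L^2\le e^{-L^2/2}$. Gaussian concentration over a $1/4$-net, with $L=0$, gives the bound on $XX^\top$. Every $f_L$ is then $2$-Lipschitz in $u$.

Next use a $1/n$-net and the values $L=\sqrt{2\log(1/\pi)}$, for $\pi\in\{1/n,2/n,\dots,1\}$. We obtain $f_L(u)\le\sqrt\pi+\delta$ for all $u$ and all such $\pi$. For $|T|=\pi n$, the triangle inequality gives

$$\sqrt{D/n}\,\|X_T\|\le(L+1)\sqrt\pi+\delta\le2.5\,\pi^{1/3}+\delta .$$

Squaring completes (A1).

For (A2), let $\Phi_j=x_jx_j^\top-I/D$. Let $Z_l$ be the average of $\Phi_j\otimes\Phi_j\,\mathbf 1\{|x_j|^2\le2\}$ over subspace $l$, viewed as an operator on symmetric matrices. The $Z_l$ are independent and positive semidefinite, with $\|Z_l\|\le9$ and $\|\mathbb EZ_l\|\le2/D^2$. The matrix Chernoff bound (Tropp, 2012) gives

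$$\Bigl\|\frac1m\sum_lZ_l\Bigr\|\lesssim\frac1{D^2}+\frac{\log n}{m},$$

and this is at most $\delta^2/(2D)$.

For (A3), fix a subspace $S$ and a set $T$ of at most $\kappa$ points from other subspaces. The matrix $X_T$ is independent of $S$. It is distributed as a matrix with i.i.d. $\mathcal N(0,1/D)$ entries, multiplied by a square matrix whose squared singular values lie in $[1/2,3/2]$. The Gaussian singular value bounds (Vershynin, 2012, Corollary 5.35) and a union bound over $S$ and $T$ give singular values in $[1/2,2]$ and

$$\|P_SX_T\|^2\le C(d+\kappa\log n)/D\le\delta^2 .$$

The state $\gamma=\mathbf 1$ is balanced with $a_0=1$, so Proposition 1 proves the first part of the theorem.

For the second part, replace $x_j$ by $c_jAx_j$ and $y$ by $c_yAy$. The substitution $\gamma_j\mapsto(c_y/c_j)^2\gamma_j$ leaves every $p_j$ and $\ell_j$ unchanged, and multiplies $z_j$ by $c_y/c_j$. A run on the transformed data is therefore a run on the original data from a different positive starting vector. For large $\Lambda$, it reaches a balanced state by Lemma 2, and Proposition 1 applies from there.

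Informally, the points of the other subspaces act together as an isotropic noise term $\nu_tI$, so EM supplies its own decreasing schedule for $\alpha$. The neighbors of $y$ compete with this term through their distance from the line spanned by $y$. That distance shrinks with the cluster, which is why the radius cancels in Lemma 3. ■
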